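# The Size of the Bias in Regularized GANs: Sharp Exponents from Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpaired super-resolution is commonly trained by minimizing a GAN discrepancy plus $\lambda$ times a content loss $|x-y|^p$. Gazdieva et al. proved that the solution is biased when the first variation of the discrepancy vanishes at the target. Their theorem gives no rate, and for $f$-divergences its hypothesis fails on singular targets. We determine the size of the bias for $f$-divergences and arbitrary targets. First, we characterize when the generated distribution is biased and compute its leading term, which is linear in $\lambda$. Second, for a source density bounded above and below on a convex body in $\mathbb R^d$, $d\ge2$, we prove that the mean distance between the learned map and the optimal transport map is $O(\lambda^\theta)$, uniformly over targets. Here $\theta=\frac{2+p(d-2)}{2d-p}$ for $1<p\le2$, $\theta=\frac2p$ for $2\le p\le 2d$, and $\theta=\frac1d$ for $p\ge2d$. This exponent is optimal for every $p$ and $d$.

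**Keywords:** optimal transport, generative modeling, quantitative stability

## 1 Introduction

In unpaired image super-resolution (SR), one observes a distribution $\mathbb P$ of low-resolution images and a distribution $\mathbb Q$ of high-resolution images, with no correspondence between them. A generator is trained with two losses. An adversarial loss pulls its output distribution towards $\mathbb Q$, and a content loss of weight $\lambda$ keeps each output near its input.

Gazdieva et al. [7] showed that the resulting map $T^\lambda$ is an optimal transport (OT) map onto a distribution $\mathbb Q^\lambda$ which, in general, differs from $\mathbb Q$. Their experiments measure this *bias* by the distance from $T^\lambda$ to the true OT map $T^*$, but their theorem does not estimate that distance. We find its worst-case exponent in $\lambda$ for every content loss covered by their theorem.

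**Contributions.** We consider GANs whose discrepancy is an $f$-divergence, such as the vanilla GAN.

1. **Bias of the distribution (§4).** Bias occurs for every $\lambda>0$ unless $T^*$ is the nearest-point projection onto the support of $\mathbb Q$. In that exceptional case it vanishes for small $\lambda$. We also identify the first-order term of $\mathbb Q^\lambda-\mathbb Q$.
2. **Bias of the map (§5).** We prove $\|T^\lambda-T^*\|_{L^1(\mathbb P)}\le C\lambda^{\theta}$ with no assumption on $\mathbb Q$ or on the regularity of $T^*$.
3. **Optimality (§5).** We construct targets showing that $\theta$ cannot be increased in any of its three regimes, in any dimension $d\ge2$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $T_\#$ for the push-forward, $\mathcal P(\Omega)$ for the probability measures on $\Omega$, and $\mathbb W_1$ for the Wasserstein-1 distance. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants.

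## 2 The Regularized GAN Problem

We keep the setting of the bias theorem of [7].

**(A)** The data space $\Omega\subset\mathbb R^d$ is compact with negligible boundary, $\mathbb P\in\mathcal P(\Omega)$ is absolutely continuous, and $\mathbb Q\in\mathcal P(\Omega)$ is arbitrary. The cost is $c(x,y)=h(x-y)$, where $h(z)=|z|^p$ and $p>1$.

Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and $C^2$ near $1$, with $f(1)=0$ and $\kappa=f''(1)>0$. Given the Lebesgue decomposition $\mathbb Q'=\rho\,\mathbb Q+\mathbb Q'^\perp$, put
$$\mathcal D_f(\mathbb Q',\mathbb Q)=\int f(\rho)\,d\mathbb Q+f'_\infty\,\mathbb Q'^\perp(\Omega),\qquad f'_\infty=\lim_{t\to\infty}f(t)/t .$$
This covers the Jensen–Shannon, Kullback–Leibler (KL), reverse KL, $\chi^2$ and squared Hellinger divergences [14]. All proofs remain valid if $f'_\infty$ is replaced by $+\infty$. The regularized GAN problem is
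$$\inf_{T:\Omega\to\Omega}\big[\mathcal D_f(T_\#\mathbb P,\mathbb Q)+\lambda\mathcal R(T)\big],\qquad \mathcal R(T)=\int c(x,T(x))\,d\mathbb P(x).\tag{1}$$

The theorem of [7] concerns a general discrepancy whose first variation at $\mathbb Q$ is zero. It states that, if $\mathbb P\ne\mathbb Q$, no minimizer generates $\mathbb Q$. The proof perturbs $\mathbb Q$ in the direction $\mathbb P-\mathbb Q$. However,
$$\mathcal D_f(\mathbb Q+t(\mathbb P-\mathbb Q),\mathbb Q)\ge t f'_\infty\mathbb P^\perp(\Omega).$$
For $f$-divergences, the hypothesis therefore requires $\mathbb P\ll\mathbb Q$. This excludes empirical targets and targets on lower-dimensional manifolds. We allow both.

## 3 Background on Optimal Transport

We recall standard facts from [16, Chapter 1].

**Primal form.** The OT cost $\operatorname{Cost}(\mathbb P,\mathbb Q)$ is the minimum of $\int c\,d\pi$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. Under (A), the optimal coupling is unique and is induced by a map $T^*$.

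**Dual form.** Let $S=\operatorname{supp}\mathbb Q$. For $\psi\in C(S)$ and $x\in\mathbb R^d$, set
$$\psi^c(x)=\min_{y\in S}\,[c(x,y)-\psi(y)].$$
Let $M_\psi(x)$ be the set of minimizers and let $T_\psi(x)\in M_\psi(x)$ be a Borel selection. The function $\psi^c$ is locally Lipschitz. Wherever it is differentiable, $M_\psi(x)$ is a singleton and $\nabla\psi^c(x)=\nabla h(x-T_\psi(x))$. We have
$$\operatorname{Cost}(\mathbb P,\mathbb Q)=\max_{\psi\in C(S)}\mathcal K(\psi),\qquad \mathcal K(\psi)=\int\psi^c\,d\mathbb P+\int\psi\,d\mathbb Q .$$
The maximizers are the *Kantorovich potentials*. Each of them satisfies $T_\psi=T^*$ $\mathbb P$-a.e.

**Penalized OT.** Problem (1) is a one-sided case of unbalanced OT, whose duality theory is developed in [10]. For the KL penalty and weighted quadratic costs, Baptista et al. [1] study qualitative convergence to the constrained problem. Large-penalty expansions in a Gaussian setting appear in [19]. The $\mathbb W_1$ penalty behaves differently and can be exact [17].

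**Stability of OT maps.** Hölder dependence of OT maps on the target, measured in Wasserstein distance, is proved in [5] for $p=2$ and by Mischler and Trevisan [13] for all $p>1$. For $p=2$, recent work gives the sharp $L^2$ exponents $1/4$ [12] and, for uniform sources on convex bodies, $1/3$ [15]. Related results include $L^1$ error bounds [4] and a link between stability of potentials and Poincaré inequalities [9].

In our problem the Wasserstein distance between the targets is generally at least of order $\lambda$. These two exponents therefore yield at best $\lambda^{1/4}$ and $\lambda^{1/3}$. For $p=2$ we obtain $\lambda^{1/2}$ in $L^2$ and $\lambda$ in $L^1$. Most of our work concerns $p\neq2$, where we know of no earlier sharp rate for (1).

## 4 Bias of the Generated Distribution

Choose $s_0>0$ such that $f'$ has a positive $C^1$ inverse $g$ on $[-s_0,s_0]$. Then $g(0)=1$ and $g'(0)=1/\kappa$. Extend $g$ to a continuous, positive, strictly increasing function on $\mathbb R$. Put $L=(\operatorname{diam}\Omega)^p$ and $\lambda_0=s_0/L$.

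The first lemma is a form of the usual optimality condition in unbalanced OT [10]. All proofs are in the appendices.

**Lemma 4.1 (The GAN reweights the target).** *Assume (A) and $0<\lambda\le\lambda_0$. There is $\psi_\lambda\in C(S)$ with*
$$(T_{\psi_\lambda})_\#\mathbb P=g(-\lambda\psi_\lambda)\,\mathbb Q.\tag{2}$$
*For any solution of (2), $T^\lambda=T_{\psi_\lambda}$ is the $\mathbb P$-a.e. unique minimizer of (1). Moreover, $|\psi_\lambda|\le L$ and $\operatorname{Lip}\psi_\lambda\le p(\operatorname{diam}\Omega)^{p-1}$.*

Write $\mathbb Q^\lambda=T^\lambda_\#\mathbb P$.

**Theorem 4.1 (Criterion and leading term of the bias).** *Assume (A). There is a unique Kantorovich potential $\psi^*$ of least $L^2(\mathbb Q)$ norm. As $\lambda\to0$,*
$$\frac{d\mathbb Q^\lambda}{d\mathbb Q}=1-\frac\lambda\kappa\,\psi^*+o(\lambda)\quad\text{uniformly on }S.$$

*(a) If $T^*$ is $\mathbb P$-a.e. the nearest-point projection onto $S$, then $T^\lambda=T^*$ for all $\lambda\le\lambda_0$.*

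*(b) Otherwise, for every $\lambda>0$, no minimizer of (1) generates $\mathbb Q$. Furthermore, there is $c_{\mathbb Q}>0$ such that, for small $\lambda$,*
$$\|T^\lambda-T^*\|_{L^1(\mathbb P)}\ge\mathbb W_1(\mathbb Q^\lambda,\mathbb Q)\ge c_{\mathbb Q}\lambda .$$

If $\mathbb P\ll\mathbb Q$, the projection is $\mathbb P$-a.e. the identity. Case (b) then reduces to the condition $\mathbb P\ne\mathbb Q$ of [7].

**Example 4.1.** Let $\mathbb P$ be uniform on $[0,1]$ and $\mathbb Q=q\delta_{1/4}+(1-q)\delta_{3/4}$, with $0<q<1$. If $q=1/2$, the GAN is unbiased for small $\lambda$, although $\mathbb P\ne\mathbb Q$. If $q\neq1/2$, a mass of order $\lambda$ is sent to the wrong atom. Hence $\int|T^\lambda-T^*|^s\,d\mathbb P\asymp\lambda$ for every $s>0$.

## 5 Bias of the Learned Map

A small change in the output distribution may require changing many individual outputs. To estimate this effect, we add an assumption on the source only.

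**(B)** The set $\Omega$ is convex with nonempty interior, $d\ge2$, and the density of $\mathbb P$ lies between two positive constants on $\Omega$.

Define
$$\theta=\theta(p,d)=\begin{cases}\dfrac{2+p(d-2)}{2d-p},&1<p\le2,\\[2mm] 2/p,&2\le p\le2d,\\[1mm] 1/d,&p\ge2d.\end{cases}$$

**Lemma 5.1 (Stability under reweighting).** *Assume (A) and (B). Let $\nu_0,\nu_1\in\mathcal P(\Omega)$ satisfy $\nu_1=\rho\,\nu_0$ with $|\rho-1|\le\varepsilon\le1/2$. Let $T_i$ be the OT map from $\mathbb P$ to $\nu_i$. Then*
$$\|T_1-T_0\|_{L^1(\mathbb P)}\le C\varepsilon^\theta .$$
*If $p\ge2$, then also $\int|T_1-T_0|^{p/2}d\mathbb P\le C\varepsilon$. The constant depends only on $\Omega$, $p$ and the density bounds.*

By Lemma 4.1, this applies to $\mathbb Q$ and $\mathbb Q^\lambda$ with $\varepsilon\lesssim\lambda$, uniformly in $\mathbb Q$. This gives the first half of our main result.

**Theorem 5.1 (The sharp exponent of the bias).**

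*(a) Assume (A) and (B). There are $C,\lambda_1>0$ such that, for all $\mathbb Q\in\mathcal P(\Omega)$ and $0<\lambda\le\lambda_1$,*
$$\|T^\lambda-T^*\|_{L^1(\mathbb P)}\le C\lambda^{\theta}.$$
*If $p\ge2$, then also $\int|T^\lambda-T^*|^{p/2}d\mathbb P\le C\lambda$.*

*(b) Let $\mathbb P$ be uniform on $\Omega=[0,1]^d$, $d\ge2$. Fix $p>1$, $f$ as in §2, and $\theta'>\theta$. For every sufficiently small $\lambda$ there is $\mathbb Q\in\mathcal P(\Omega)$ with*
$$\|T^\lambda-T^*\|_{L^1(\mathbb P)}\ge\lambda^{\theta'}.$$

> **Corollary 5.1.** For the uniform source on a cube of dimension $d\geq2$, the worst-case bias of the map is $\lambda^{\theta+o(1)}$. It is $O(\lambda)$, like the bias of the distribution, if and only if $p=2$.

The mechanism behind (b) is as follows. When $p\ne2$, the price of a small correction to the map depends on the displacement already present. Corrections are cheap where the displacement is small if $p>2$, and where it is large if $p<2$. A suitable target creates a long winding channel of cheap corrections, and the misplaced mass is passed along this channel.

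**Remarks.** For $2\le p\le4$, part (a) bounds the mean squared error by $C\lambda$. Up to normalization, this is the $\mathcal L^2$-UVP metric reported in [7]. Two-atom targets as in Example 4.1 attain this order. In dimension one, OT maps are monotone, so $\|T^\lambda-T^*\|_{L^1(\mathbb P)}=\mathbb W_1(\mathbb Q^\lambda,\mathbb Q)=O(\lambda)$ for all $p>1$.

The targets in (b) depend on $\lambda$. Thus (b) proves optimality of the uniform exponent, and a fixed target may have a smaller bias.

## 6 Conclusion

For regularized $f$-GANs, the generated distribution is off by order $\lambda$, apart from one explicit exceptional case. The learned map can be off by much more, and its worst-case exponent is $\theta(p,d)$. These results concern exact minimizers of the population objective. They do not address sampling error, optimization error, or discrepancies other than $f$-divergences.

## Appendix A. Proofs for Section 4

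**Proof of Lemma 4.1.** For $\psi\in C(S)$ and $y\in\Omega$, put $\bar\psi(y)=\min_{x\in\Omega}[c(x,y)-\psi^c(x)]$. Then $\bar\psi\ge\psi$ on $S$, with equality on $T_\psi(\Omega)$, and $(\bar\psi|_S)^c=\psi^c$ on $\Omega$. The function $\bar\psi$ has oscillation at most $L$ and satisfies the stated Lipschitz bound.

*Existence.* Let $G(s)=\int_0^sg$ and
$$J_\lambda(\psi)=\int\psi^c\,d\mathbb P-\frac1\lambda\int G(-\lambda\psi)\,d\mathbb Q .$$
Replacing $\psi$ by $\bar\psi|_S$ does not decrease $J_\lambda$. Optimizing next over additive constants gives $\int g(-\lambda\psi)d\mathbb Q=1$. This forces $\min\psi\le0\le\max\psi$, and hence $|\psi|\le L$. By the Arzelà–Ascoli theorem, $J_\lambda$ has a maximizer.

Since $M_\psi$ is a.e. a singleton, the derivative of $J_\lambda$ in a direction $\xi\in C(S)$ is $-\int\xi\circ T_\psi\,d\mathbb P+\int\xi\,g(-\lambda\psi)d\mathbb Q$. Thus the maximizer solves (2).

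*Verification.* Let $\psi$ solve (2). Since $g>0$, we have $\bar\psi=\psi$ $\mathbb Q$-a.e., and hence on $S$. Also $\int g(-\lambda\psi)d\mathbb Q=1$, so $|\bar\psi|\le L$ on $\Omega$.

Take any $T$ and write $T_\#\mathbb P=\rho\,\mathbb Q+\mathbb Q'^\perp$. Since $c(x,y)\ge\psi^c(x)+\bar\psi(y)$, the objective in (1) is at least
$$\lambda\int\psi^c d\mathbb P+\int[f(\rho)+\lambda\psi\rho]\,d\mathbb Q+\int(f'_\infty+\lambda\bar\psi)\,d\mathbb Q'^\perp .$$
The last term is nonnegative because $f'_\infty\ge s_0\ge\lambda L$. The middle integrand is uniquely minimized at $\rho=g(-\lambda\psi)$. The map $T_\psi$ attains the resulting bound.

Any other minimizer has the same $\rho$, and so has no singular part. It also satisfies $c(x,T(x))=\psi^c(x)+\psi(T(x))$ a.e. It therefore equals $T_\psi$ a.e. ∎

**Proof of Theorem 4.1.** Take $\psi_\lambda$ maximizing $J_\lambda$. Uniformly on bounded subsets of $C(S)$,
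$$J_\lambda(\psi)=\mathcal K(\psi)-\frac\lambda{2\kappa}\int\psi^2d\mathbb Q+o(\lambda).$$
Thus every Kantorovich potential $\psi$ satisfies
$$0\le\mathcal K(\psi)-\mathcal K(\psi_\lambda)\le\frac\lambda{2\kappa}\int(\psi^2-\psi_\lambda^2)\,d\mathbb Q+o(\lambda).$$
The family $(\psi_\lambda)$ is precompact in $C(S)$. By the last display, each limit point as $\lambda\to0$ is a Kantorovich potential of least norm. The potentials form a convex set, so there is only one such element $\psi^*$. Hence $\psi_\lambda\to\psi^*$ uniformly, and the expansion follows from (2).

In case (a), $\psi=0$ solves (2), and Lemma 4.1 applies.

In case (b), $\psi^*\ne0$, because the map associated with $\psi=0$ is the nearest-point projection. The function $\psi^*$ is Lipschitz, and
$$\int\psi^*d(\mathbb Q-\mathbb Q^\lambda)=\frac\lambda\kappa\int(\psi^*)^2d\mathbb Q+o(\lambda).$$
This bounds $\mathbb W_1$ from below. The coupling $(T^\lambda,T^*)_\#\mathbb P$ gives the other inequality.

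Finally, suppose that a minimizer $T$ generates $\mathbb Q$ for some $\lambda>0$. Then $\mathcal D_f(T'_\#\mathbb P,\mathbb Q)\ge\lambda(\mathcal R(T)-\mathcal R(T'))$ for all $T'$. Since $\mathcal D_f\ge0$, the same holds for every smaller $\lambda$. So $T$ remains a minimizer as $\lambda\to0$, which contradicts the lower bound. ∎

## Appendix B. Proof of the Upper Bound

Constants in this appendix depend only on $\Omega$, $p$ and the density bounds. Put $V(z)=|z|^{(p-2)/2}z$. We use the standard inequalities (see [6])
$$\begin{gathered}\langle\nabla h(z)-\nabla h(z'),z-z'\rangle\asymp|V(z)-V(z')|^2\asymp r^{p-2}|z-z'|^2,\\ |\nabla h(z)-\nabla h(z')|\asymp r^{p-2}|z-z'|,\end{gathered}\tag{3}$$
where $r=\max(|z|,|z'|)>0$.

### B.1 Comparing two potentials

Let $S\subset\Omega$ be compact and let $\psi_0,\psi_1\in C(S)$ be arbitrary. Put $u=\psi_1-\psi_0$ and $\psi_t=\psi_0+tu$. Write $M_t=M_{\psi_t}$, $T_t=T_{\psi_t}$, $\nu_i=(T_i)_\#\mathbb P$ and $z_i(x)=x-T_i(x)$. Define
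$$w=\psi_0^c-\psi_1^c,\qquad e=u\circ T_1-u\circ T_0,\qquad E=\int e\,d\mathbb P=\int u\,d(\nu_1-\nu_0).$$
Testing each $c$-transform with the minimizer of the other gives the inequalities in
$$u\circ T_0\le w\le u\circ T_1,\qquad \nabla w=\nabla h(z_0)-\nabla h(z_1)\ \text{ a.e.}\tag{4}$$
In particular, $e\geq0$. The next proof uses a soft-min regularization, a device familiar from the stability theory of potentials; see [13].

**Lemma B.1.** *There is a locally integrable function $\mu\ge0$ such that*
$$|V(z_1)-V(z_0)|^2\lesssim e\,\mu\quad\text{a.e.}\tag{5}$$
*For every bounded Lipschitz domain $U$ and every Lipschitz $v\ge0$, it satisfies*
$$\int_Uv\mu\le\Big(\int_0^1\operatorname{diam}M_t(\overline U)\,dt\Big)\Big(\int_U|\nabla v|+\int_{\partial U}v\Big).\tag{6}$$
*In particular,*
$$\int_\Omega|V(z_1)-V(z_0)|\lesssim E^{1/2}.\tag{7}$$

**Proof.** Fix a probability measure with support $S$. For $\eta>0$, let $Y$ have density proportional to $\exp((\psi_t(y)-c(x,y))/\eta)$ with respect to it. Denote expectation by $\mathbb E_t$. Put $Z=x-Y$ and $T_t^\eta(x)=\mathbb E_tY$. With $Z'$ an independent copy of $Z$, differentiation gives
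$$D_xT_t^\eta=\frac1{2\eta}\mathbb E_t\big[(Z-Z')\otimes(\nabla h(Z)-\nabla h(Z'))\big].$$
By (3),
$$|D_xT_t^\eta|+\eta^{-1}\mathbb E_t|V(Z)-\mathbb E_tV(Z)|^2\lesssim\operatorname{div}T_t^\eta.\tag{8}$$
Moreover, $\partial_t\mathbb E_tV(Z)=\eta^{-1}\operatorname{Cov}(V(Z),u(Y))$ and $\partial_t\mathbb E_tu(Y)=\eta^{-1}\operatorname{Var}u(Y)$. Applying Cauchy–Schwarz to the covariance and then in $t$, we get
$$|\mathbb E_1V(Z)-\mathbb E_0V(Z)|^2\lesssim\big(\mathbb E_1u(Y)-\mathbb E_0u(Y)\big)\int_0^1\operatorname{div}T_t^\eta\,dt.\tag{9}$$
Let $\mu$ be the lower limit of the last integral along $\eta=1/n$. As $\eta\to0$, the law of $Y$ concentrates on $M_t(x)$.

For fixed $t$, choose $y_t\in M_t(\overline U)$. Then $\limsup_{\eta\to0}|T_t^\eta(x)-y_t|\le\operatorname{diam}M_t(\overline U)$ for every $x\in\overline U$. Integrate $v\operatorname{div}(T_t^\eta-y_t)$ by parts over $U$, and then integrate in $t$. Fatou's lemma on the left and uniform boundedness of $T_t^\eta$ on the right give (6). In particular, $\mu$ is locally integrable.

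Passing to the limit in (9) at points where $M_0$ and $M_1$ are singletons gives (5). Finally, (7) follows from (5), Cauchy–Schwarz, and (6) with $v=1$ on a ball containing $\Omega$. ∎

The next lemma is in the spirit of the $L^\infty$ estimates for $c$-monotone maps in [8].

**Lemma B.2.** *There is $\alpha=\alpha(p)\in(0,\pi/4]$ such that the following holds for every $\psi\in C(S)$, with $M=M_\psi$.*

*(a) Let $y\in M(x)$, $y'\in M(x')$, $x'\neq x$ and $q\neq y$. If $\angle(x'-x,\,y-q)\le\alpha$, then $|y'-q|\ge|y-q|\sin\alpha$.*

*(b) For every $\delta>0$, $\int_\Omega\operatorname{diam}M(B(x,\delta))\,dx\lesssim\delta$.*

**Proof.** (a) We may assume $y'\ne y$. The inequality $c(x,y)+c(x',y')\le c(x,y')+c(x',y)$ reads $\langle n,x'-x\rangle\ge0$, where
$$n=\int_0^1\big[\nabla h(x_s-y)-\nabla h(x_s-y')\big]ds,\qquad x_s=x+s(x'-x).$$
By (3), for a suitable $\alpha(p)$, each integrand is nonzero and makes an angle at most $\pi/2-2\alpha$ with $y'-y$. The same then holds for $n$. Hence $\angle(x'-x,y-y')\ge2\alpha$.

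If $|y'-q|<|y-q|\sin\alpha$, then $\angle(y-y',y-q)<\alpha$. Together with the hypothesis, this contradicts the previous bound.

(b) We may assume $\delta\le\operatorname{diam}\Omega$. By (8), the divergence theorem and lower semicontinuity, $T=T_\psi$ has total variation $\lesssim1$ on a fixed ball containing all $B(x,2\delta)$, $x\in\Omega$.

Let $q$ be the mean of $T$ on $B(x,2\delta)$ and let $y\in M(B(x,\delta))$. By (a), $|T-q|\ge|y-q|\sin\alpha$ on a cone of volume $\gtrsim\delta^d$ inside $B(x,2\delta)$. The Poincaré inequality gives
$$|y-q|\lesssim\delta^{-d}\int_{B(x,2\delta)}|T-q|\lesssim\delta^{1-d}|DT|(B(x,2\delta)).$$
Take the supremum over $y$ and integrate in $x$. ∎

### B.2 Proof of Lemma 5.1

The measures $\nu_0,\nu_1$ have the same support $S$. Let $\psi_0,\psi_1$ be Kantorovich potentials for them, and put $r=\max(|z_0|,|z_1|)$. By (4), for every $\tau\in\mathbb R$,
$$\mathbb P\{u\circ T_0\le\tau<u\circ T_1\}=\nu_1\{u>\tau\}-\nu_0\{u>\tau\}\le\varepsilon.\tag{10}$$

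**Step 1: the energy.** Let $k$ be the mean of $w$ on $\Omega$. By (4) and the $L^1$ Poincaré inequality,
$$E=\int(u-k)(\rho-1)\,d\nu_0\le\varepsilon\int|u\circ T_0-k|\,d\mathbb P\le\varepsilon E+C\varepsilon\int_\Omega|\nabla w| .$$
Thus $E\lesssim\varepsilon\int_\Omega|\nabla w|$. By (3),
$$|\nabla w|\lesssim\begin{cases}|V(z_1)-V(z_0)|,&p\ge2,\\ |V(z_1)-V(z_0)|^{2(p-1)/p},&p<2.\end{cases}$$
Using (7) and Jensen's inequality, we obtain $E\lesssim\varepsilon E^{1/2}$ and $E\lesssim\varepsilon E^{(p-1)/p}$, respectively. Therefore
$$E\lesssim\varepsilon^{\min(p,2)}.\tag{11}$$

**Step 2: the exponent $2/p$ for $p\ge2$.** By (3) and (7),
$$\int|T_1-T_0|^{p/2}d\mathbb P\lesssim E^{1/2}.\tag{12}$$
This inequality holds for any pair of potentials. Here (11) bounds its right side by $C\varepsilon$, and Jensen's inequality gives the $L^1$ bound $C\varepsilon^{2/p}$.

**Step 3: the exponent $1/d$ for $p\ge2$.** Choose $\delta\asymp\varepsilon^{1/d}$ so that every ball of radius $\delta/4$ inside $\Omega$ has $\mathbb P$-measure greater than $\varepsilon$. For $B=B(x_0,\delta)\subset\Omega$, put
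$$A=\delta+\operatorname{diam}M_0(B)+\operatorname{diam}M_1(B).$$
We claim that $|T_1(x_0)-T_0(x_0)|\le NA$ for a large constant $N$.

Suppose not, and let $\xi=\nabla h(z_0(x_0))-\nabla h(z_1(x_0))$. Then $r(x_0)\ge NA/2$, and (3) gives $|\xi|\gtrsim r(x_0)^{p-2}NA$. Changing either argument of $\nabla h$ by at most $A$ changes its value by $\lesssim r(x_0)^{p-2}A$. So, for large $N$,
$$|\nabla h(x-y)-\nabla h(x-y')-\xi|\le|\xi|/10\quad\text{for }x\in B,\ y\in M_0(B),\ y'\in M_1(B).$$
Take $x\in B(x_0,\delta/4)$, $y=T_0(x)$ and $x'=x-\delta\xi/(2|\xi|)$. Since $\psi_1(y)\le c(x',y)-\psi_1^c(x')$,
$$u(y)\le w(x)+[c(x',y)-\psi_1^c(x')]-[c(x,y)-\psi_1^c(x)]\le w(x)-\tfrac9{20}\delta|\xi| .$$
The last step uses that the gradient of $c(\cdot,y)-\psi_1^c$ is within $|\xi|/10$ of $\xi$ a.e. on $B$. The same is true of $\nabla w$, so $|w(x)-w(x_0)|\le\frac{11}{40}\delta|\xi|$.

Hence $u(T_0(x))<w(x_0)$. Exchanging the indices gives $u(T_1(x))>w(x_0)$. Both inequalities hold throughout $B(x_0,\delta/4)$, which contradicts (10). This proves the claim.

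Points within $\delta$ of $\partial\Omega$ have measure $\lesssim\delta$. Integrating the claim over the other points and using Lemma B.2(b) gives $\|T_1-T_0\|_{L^1(\mathbb P)}\lesssim\varepsilon^{1/d}$. This completes the case $p\ge2$.

**Step 4: a covering for $p<2$.** Fix $0<a<\operatorname{diam}\Omega$ and let $\Omega_a=\{x\in\Omega:a<r(x)\le2a\}$. We cover this set by regular domains on which $r\gtrsim a$. Fix $\gamma\in(0,1/4]$ with $2\arcsin(2\gamma)\le\alpha$.

For $x\in\Omega_a$, choose $i$ such that $y=T_i(x)$ satisfies $|x-y|>a$. By convexity, $\Omega\cap\overline B((x+y)/2,\gamma a)$ contains a copy of $\Omega$ scaled by $\gamma a/\operatorname{diam}\Omega$. It therefore contains a cube $I$ from a fixed grid of mesh $\asymp a$. Assign $x$ to $I$, and let $B_I$ be the open ball inscribed in $I$.

Consider a point $x'=x+s(x''-x)$ with $x''\in B_I$ and $0<s\le1$. Both $x'-x$ and $y-x'$ make an angle at most $\arcsin(2\gamma)$ with $y-x$, and $|y-x'|\ge a/4$. Lemma B.2(a) with $q=x'$ gives $r(x')\gtrsim a$.

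Let $U_I\subset\Omega$ be the set of all such $x'$, over all $x$ assigned to $I$. We discard cubes to which no point is assigned. The set $U_I$ is open, has diameter $\lesssim a$, and is star-shaped with respect to $B_I$. It is therefore a Lipschitz domain, bi-Lipschitz to a ball of radius $a$ with uniform constants [11, §1.1.8]. The trace and Poincaré inequalities on that ball give
$$\mathcal H^{d-1}(\partial U_I)\lesssim a^{d-1},\qquad\int_{\partial U_I}v\lesssim\int_{U_I}|\nabla v|\tag{13}$$
for Lipschitz $v\ge0$ vanishing on at least half of $U_I$.

The sets $U_I$ have bounded overlap. Their closures cover $\Omega_a$ and their boundaries are null. Put
$$A_I=a+\operatorname{diam}M_0(\overline U_I)+\operatorname{diam}M_1(\overline U_I)+\int_0^1\operatorname{diam}M_t(\overline U_I)\,dt .$$
Since $\overline U_I\subset B(x,Ca)$ for every $x\in I$, Lemma B.2(b) yields
$$\sum_IA_I\lesssim a^{1-d}.\tag{14}$$

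**Step 5: a local estimate.** Fix $I$ and write $U=U_I$, $A=A_I$, $\sigma=a^{p-2}$, $X=X_I=\sigma A\varepsilon$ and $E_I=\int_Ue$. We show that
$$\int_U|\nabla w|\lesssim X\log\Big(2+\frac{a^{d-1}E_I}{\varepsilon X}\Big).\tag{15}$$
The argument truncates $w$ at successive levels, as is done for elliptic equations with measure data [3].

On $U$ we have $a\lesssim r\lesssim A$. Since $p<2$, (3) and (5) give
$$|\nabla w|^2\lesssim\sigma e\mu,\qquad|\nabla w|\lesssim A^{p-1}\le\sigma A.\tag{16}$$
Add a constant to $\psi_1$ so that $0$ is a median of $w$ on $U$. By symmetry, it suffices to treat $\{w\ge0\}$. All level sets below are taken inside $U$.

Let $\tau>0$ and $H\subset\{0\le w\le2\tau\}$. For $x\in H$, the interval $[u(T_0(x)),u(T_1(x))]$ contains $w(x)$. It therefore meets $[-\tau,3\tau]$ in length at least $\min(e(x),\tau)$. Integrating (10) over these levels gives $\int_H\min(e,\tau)\lesssim\varepsilon\tau$.

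In particular, $H\cap\{e>\tau\}$ has measure $\lesssim\varepsilon$. Use the second bound of (16) on this set, and the first bound with Cauchy–Schwarz on the rest of $H$. This yields
$$\int_H|\nabla w|\lesssim\Big(\sigma\varepsilon\tau\int_H\mu\Big)^{1/2}+X.\tag{17}$$

Set $b(\tau)=\int_{\{\tau<w\le2\tau\}}|\nabla w|$. Apply (6) and (13) with $v=\min\{(2w/\tau-1)_+,1\}$, and also with $v=1$. We get
$$\int_{\{w>\tau\}}\mu\lesssim\frac{A\,b(\tau/2)}\tau,\qquad\int_U\mu\lesssim Aa^{d-1}.\tag{18}$$
Hence $b(\tau)\lesssim(Xb(\tau/2))^{1/2}+X$. Since $b$ is bounded, $\sup_\tau b(\tau)\lesssim X$.

Let $\tau_0=Xa^{1-d}$ and $\tau_1=\max(\tau_0,E_I/\varepsilon)$. By (17) and (18), the set $\{0\le w\le\tau_0\}$ contributes $\lesssim X$. By (16) and (18),
$$\int_{\{w>\tau_1\}}|\nabla w|\lesssim(\sigma E_IAX/\tau_1)^{1/2}\le X .$$
The remaining range consists of at most $1+\log_2(\tau_1/\tau_0)$ dyadic bands, each contributing $\lesssim X$. This proves (15).

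**Step 6: summation.** Put $a_*=\varepsilon^{(2-p)/(2d-p)}$ and suppose $a\ge a_*$. By (14), $\sum_IX_I\lesssim\sigma\varepsilon a^{1-d}$. By (11) and bounded overlap, $\sum_IE_I\lesssim\varepsilon^p$.

In (15), use $\log(2+t)\lesssim1+t^\iota$ with $\iota=1/(2(2d-p))$. Hölder's inequality gives
$$\sum_I\int_{U_I}|\nabla w|\lesssim\sigma\varepsilon a^{1-d}\big[1+(\varepsilon^{p-2}a^{2d-p})^\iota\big]\lesssim\sigma\varepsilon a^{1-d}(a/a_*)^{1/2}.$$
On $\Omega_a$ we have $|T_1-T_0|\asymp|\nabla w|/\sigma$. Sum over $a=2^ka_*$, $k\ge0$. Since $d\ge2$, the series is geometric and
$$\int_{\Omega\cap\{r>a_*\}}|T_1-T_0|\lesssim\varepsilon a_*^{1-d}.$$
On the remaining set, (3), (7) and (11) give
$$\int_{\Omega\cap\{r\le a_*\}}|T_1-T_0|\lesssim a_*^{1-p/2}\varepsilon^{p/2}=\varepsilon a_*^{1-d}.$$
Finally, $\varepsilon a_*^{1-d}=\varepsilon^\theta$. This proves Lemma 5.1 and Theorem 5.1(a). ∎

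## Appendix C. Proof of the Lower Bound

For $p=2$, Theorem 5.1(b) follows from Theorem 4.1(b). Let $p\ne2$, let $\mathbb P$ be Lebesgue measure on $\Omega=[0,1]^d$, and fix $\beta\in(1,d)$. Constants may now depend on $p,d,f,\beta$. At the end we let $\beta\uparrow d$.

### C.1 A long channel

We use a variant of Whitney's arc [18]; see also [2]. Let $K_-=\Omega\cap\{x_1\le2/5\}$ and $K_+=\Omega\cap\{x_1\ge3/5\}$.

**Lemma C.1.** *There is a set $K\subset\Omega$, consisting of $K_-$, $K_+$ and a connected compact subset of $[2/5,3/5]^d$ joining them, with the following property. For every small $\ell>0$ there is $\zeta:\Omega\to[0,1]$ such that $\zeta=0$ on $K_-$, $\zeta=1$ on $K_+$, $\operatorname{Lip}\zeta\lesssim1$, and*
$$|\zeta(y)-\zeta(y')|\lesssim\ell^{\beta-1}|y-y'|+|y-y'|^\beta\tag{19}$$
*whenever $y,y'$ are within $10\sqrt d\,\ell$ of $K$.*

**Proof.** Choose an odd $n$ with $N=n^d\ge(4n)^\beta$. Divide $[1/4,3/4]^d$ into $N$ equal cubes. Their centers lie on $n^{d-1}$ rows parallel to the first axis, each running from $x_1=1/4$ to $x_1=3/4$. Order the rows so that consecutive ones are neighbors, and join them alternately at their right and left ends. Join the two free ends by segments to $o_-=(0,\frac12,\dots,\frac12)$ and $o_+=(1,\frac12,\dots,\frac12)$. The result is a simple polygonal path.

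Let $I_1,\dots,I_N$ be the closed cubes of side $1/(4n)$ with these centers, in the order visited. Removing their interiors from the path leaves disjoint compact links $\mathcal L_0,\dots,\mathcal L_N$. Let $\Phi_k$ be a similarity from $[0,1]^d$ onto $I_k$ taking $o_-,o_+$ to the entry and exit points of the path. Let $K_0$ be the compact fixed point of
$$A\mapsto\bigcup_k\mathcal L_k\cup\bigcup_k\Phi_k(A).$$
It is connected, being the Hausdorff limit of the connected iterates of $[o_-,o_+]$.

By the contraction principle, there is a continuous $\zeta_0:K_0\to[0,1]$ with $\zeta_0=k/N$ on $\mathcal L_k$ and $\zeta_0\circ\Phi_k=(k-1+\zeta_0)/N$. It is constant near $o_\pm$, and hence near each junction of a link and a cube. By compactness, there is $\delta_0>0$ such that two points with different values either lie in a common $\Phi_k(K_0)$ or are at least $\delta_0$ apart.

Given $y,y'$ with different values, let $j\geq0$ be the last generation at which they lie in a common copy of $K_0$. Then $|y-y'|\ge\delta_0(4n)^{-j}$ and $|\zeta_0(y)-\zeta_0(y')|\le N^{-j}$. Thus
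$$|\zeta_0(y)-\zeta_0(y')|\lesssim|y-y'|^\beta .$$
Rescale $K_0$ into $[2/5,3/5]^d$ and add $K_\pm$ to obtain $K$. Extend $\zeta_0$ by $0$ on $K_-$ and by $1$ on $K_+$. The inequality persists because $\zeta_0$ is constant near the two contact points.

Let $\Pi$ be a Borel nearest-point projection onto $K$. For $y$ within $10\sqrt d\,\ell$ of $K$, let $\zeta(y)$ be the average of $\zeta_0\circ\Pi$ over $B(y,\ell)$. The oscillation of $\zeta_0\circ\Pi$ on $B(y,2\ell)$ is $\lesssim\ell^\beta$. Hence $|\zeta(y)-\zeta(y')|$ is $\lesssim\ell^{\beta-1}|y-y'|$ if $|y-y'|\le\ell$, and $\lesssim|y-y'|^\beta$ otherwise. For small $\ell$, $\zeta$ has the required values on $K_\pm$. Extend it to $\Omega$ with the same Lipschitz constant. ∎

### C.2 The target and its GAN solution

Let $F_t=\Omega\cap\{x_1=t\}$, and let $\mathbb U_t$ be the uniform distribution on $F_t$. Let $S_c\subset\Omega\cap\{1/4\le x_1\le3/4\}$ be a compact set containing $F_{1/4}\cup F_{3/4}$, to be specified later. Put $S=F_0\cup S_c\cup F_1$ and $\Gamma(s)=s^p-(1/4-s)^p$.

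For $s,s'\in(0,1/4)$, let $\psi_{s,s'}$ equal $\Gamma(s)$ on $F_0$, zero on $S_c$, and $\Gamma(s')$ on $F_1$. Its map projects $\{x_1<s\}$ onto $F_0$, projects $\{x_1>1-s'\}$ onto $F_1$, and sends the remaining points to a nearest point of $S_c$. The image of $\mathbb P$ is
$$s\,\mathbb U_0+s'\,\mathbb U_1+(\tfrac14-s)\mathbb U_{1/4}+(\tfrac14-s')\mathbb U_{3/4}+\nu_c,$$
where $\nu_c$ does not depend on $s,s'$.

Define $k(s)=s/g(-\lambda\Gamma(s))-s$, so that $k(s)=\lambda s\Gamma(s)/\kappa+o(\lambda)$. Take $s'=1/16$ and $m=-k(s')\asymp\lambda$. We have $k(1/8)=0$ and $k(3/16)=3m+o(\lambda)$. So, for small $\lambda$, there is $s\in(1/8,3/16)$ with $k(s)=m$. Neither $m$ nor $s$ depends on $S_c$. Our target is
$$\mathbb Q=(s+m)\mathbb U_0+(s'-m)\mathbb U_1+(\tfrac14-s)\mathbb U_{1/4}+(\tfrac14-s')\mathbb U_{3/4}+\nu_c .$$
It has support $S$, and $\psi_{s,s'}$ solves (2). Hence $T^\lambda=T_{\psi_{s,s'}}$.

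Let $\tilde\psi=\psi_{s+m,s'-m}$, $\tilde T=T_{\tilde\psi}$ and $\tilde\nu=\tilde T_\#\mathbb P$. Then
$$\|\tilde T-T^\lambda\|_{L^1}\le m,\qquad\tilde\nu-\mathbb Q=m(\mathbb U_{3/4}-\mathbb U_{1/4}).$$
With $\zeta$ from Lemma C.1, it follows that
$$m=\int[\zeta\circ\tilde T-\zeta\circ T^*]\,d\mathbb P.\tag{20}$$

Define the gap $\omega(x,y)=c(x,y)-\tilde\psi(y)-\tilde\psi^c(x)\ge0$, which vanishes on the graph of $\tilde T$. For $\nu\in\mathcal P(S)$, put
$$\mathcal G(\nu)=\operatorname{Cost}(\mathbb P,\nu)-\int\tilde\psi^c d\mathbb P-\int\tilde\psi\,d\nu .$$
This is the least integral of $\omega$ over couplings of $\mathbb P$ and $\nu$.

Let $E=\int(\psi^*-\tilde\psi)\,d(\mathbb Q-\tilde\nu)\ge0$ be the energy of the pair $(\tilde\psi,\psi^*)$, as in Appendix B.1. For small $m$,
$$\hat\nu=2\mathbb Q-\tilde\nu=\tilde\nu+2m(\mathbb U_{1/4}-\mathbb U_{3/4})$$
is a probability measure. Duality gives $\operatorname{Cost}(\mathbb P,\hat\nu)\ge\operatorname{Cost}(\mathbb P,\mathbb Q)+\int\psi^*d(\mathbb Q-\tilde\nu)$. Therefore
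$$\mathcal G(\mathbb Q)+E\le\mathcal G(\hat\nu).\tag{21}$$
We bound the right side by moving mass $2m$ from $F_{3/4}$ to $F_{1/4}$ through the channel.

Use the grid of closed cubes of side $\ell$, where $\ell$ is small, $1/\ell\in12\mathbb N$ and $m\le\ell^d/(8d)$. Put $\delta=m\ell^{1-d}$ and
$$\Sigma=\begin{cases}\Omega\cap\{1/4\le x_1\le3/4\},&p>2,\\ \Omega\cap\{1/3\le x_1\le2/3\},&p<2.\end{cases}$$
Let $\mathcal C$ be the family of grid cubes in $\Sigma$ that meet $K$. It contains the first and last layers of $\Sigma$. It is connected through shared faces, because $K\cap\Sigma$ is connected and the cubes containing any one point are connected in this way.

Fix a spanning tree of $\mathcal C$. Take the flow on this tree with supply $2m\ell^{d-1}$ at each cube of the last layer and the same demand at each cube of the first layer. Every edge carries mass at most $2m$.

### C.3 The case $p>2$

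Let $S_c$ be the union of the cubes in $\mathcal C$. The map $\tilde T$ sends Lebesgue measure on $S_c\cup(\Omega\cap\{3/4<x_1<3/4+2m\})$ to $\operatorname{Leb}|_{S_c}+2m\mathbb U_{3/4}$, moving points by at most $2m$. We follow this with three further moves.

1. Rearrange monotonically along the first axis, so that the mass on $F_{3/4}$ becomes a uniform surplus on the last layer. Points move by at most $2m$.
2. Treat all tree edges simultaneously. For an edge $I\to J$ carrying mass $j$, take the measure $\frac1{2d}\operatorname{Leb}|_{I\cup J}$. Rearrange it monotonically along the edge direction, lowering its density on $I$ and raising it on $J$ by $j\ell^{-d}$. This is admissible because each cube has at most $2d$ edges and $j\ell^{-d}\le1/(4d)$. Points move by at most $2dj\ell^{1-d}\lesssim\delta$.
3. Collect the resulting surplus of the first layer onto $F_{1/4}$, reversing the construction of move 1.

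The final measure is $\operatorname{Leb}|_{S_c}+2m\mathbb U_{1/4}$. Compose these couplings and keep $\tilde T$ on the rest of $\mathbb P$. This gives a coupling of $\mathbb P$ and $\hat\nu$. On its modified part, $\omega(x,y)\le|x-y|^p\lesssim\delta^p$. By (21), $E\lesssim\delta^p$.

Let $b=\min(\beta,p/2)\in(1,d)$. By (12) and Jensen's inequality,
$$\int|T^*-\tilde T|^\beta d\mathbb P\lesssim\int|T^*-\tilde T|^bd\mathbb P\lesssim\delta^b .$$
All of $S$ lies within $\sqrt d\,\ell$ of $K$. Thus (19) and (20) give
$$m\lesssim\ell^{\beta-1}\|T^*-\tilde T\|_{L^1}+\delta^b .$$
Choose $\ell$ within a factor $2$ of $\Lambda m^{(b-1)/(b(d-1))}$, where $\Lambda$ is a large constant. Since $b<d$, we have $m/\ell^d\to0$, as required. Also $\delta^b\asymp\Lambda^{-b(d-1)}m$, so the last term can be absorbed. We obtain
$$\|T^*-\tilde T\|_{L^1}\gtrsim m\ell^{1-\beta}\asymp m^{\,1-\frac{(\beta-1)(b-1)}{(d-1)b}}.\tag{22}$$
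As $\beta\uparrow d$, the exponent tends to $1/\min(d,p/2)=\theta$.

### C.4 The case $p<2$

Now the target is discrete inside the channel and continuous around it. Let $y_I$ be the center of $I$, and set
$$S_c=F_{1/4}\cup F_{3/4}\cup\{y_I:I\in\mathcal C\}\cup\{x\in\Sigma:\operatorname{dist}(x,K)\ge2\sqrt d\,\ell\}.$$
For small $\ell$, we have $\tilde T=y_I$ a.e. on each $I\in\mathcal C$. Also $\operatorname{dist}(x,S_c)\le3\sqrt d\,\ell$ on $\Sigma$.

*A coupling with small gap.* The region sent to $F_{1/4}$ is separated from the region sent to the first layer of centers by a graph $x_1=\tau(x_2,\dots,x_d)=7/24+O(\ell)$. Reassign the strip $\{\tau<x_1<\tau+2m\}$ to its projection on $F_{1/4}$. This adds $2m\mathbb U_{1/4}$ and removes mass $2m\ell^{d-1}$ from each center of the first layer.

At the corresponding interface on the right, reassign a strip of thickness $2m$ from $F_{3/4}$ to the nearest centers of the last layer. The two competing costs agree on each interface, so $\omega\lesssim m$ on both strips. Their total contribution is $\lesssim m^2$.

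For a tree edge $I\to J$ carrying mass $j$, take the slice of $I$ adjacent to $J$ of thickness $2dj\ell^{1-d}\le\ell/2$. Reassign a fraction $1/(2d)$ of its density to $y_J$. On the slice, $\omega(x,y_J)=c(x,y_J)-c(x,y_I)\lesssim\ell^{p-1}\delta$.

These changes produce the marginal $\hat\nu$. There are at most $\ell^{-d}$ edges, so (21) gives
$$\mathcal G(\mathbb Q)\lesssim m^2+\ell^{-d}m\,\ell^{p-1}\delta\lesssim m^2\ell^{p-2d}.\tag{23}$$

*Leaving the channel is costly.* We claim that, for a.e. $x\in\Omega$, for $y=\tilde T(x)$ and for every $y'\in S$,
$$|\zeta(y)-\zeta(y')|\lesssim\ell^{\beta-1}|y-y'|+\omega(x,y')^{1/p}.\tag{24}$$

First let $x\in\Sigma$ and $y'\in S_c$, so that $\omega(x,y')=|x-y'|^p-|x-y|^p$. If $|x-y'|\ge2|x-y|$, then $\omega(x,y')\gtrsim|y-y'|^p$, and $\operatorname{Lip}\zeta\lesssim1$ suffices. Otherwise $x\notin S_c$, so $\operatorname{dist}(x,K)<2\sqrt d\,\ell$. Then $y,y'$ lie within $8\sqrt d\,\ell$ of $K$ and $|y-y'|\lesssim\ell$, so (19) gives (24).

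For the other cases, note that $\tilde\psi\le4^{-p}$. Hence $c(x,y')-\tilde\psi(y')\ge(x_1-1/4)^p$ when $y'\in F_0$ and $x_1\ge1/4$. The symmetric bound holds for $F_1$. We may assume $\zeta(y)\ne\zeta(y')$, and then there are three possibilities:

- $x\in\Sigma$ and $y'\in F_0\cup F_1$;
- $x_1<1/3$, in which case $y\in K_-$ and so $y_1'>2/5$;
- $x_1>2/3$, in which case $y\in K_+$ and so $y_1'<3/5$.

In each of them,
$$c(x,y')-\tilde\psi(y')\ge\big(\operatorname{dist}(x,\Sigma)+\tfrac1{15}\big)^p,\qquad\tilde\psi^c(x)\le\big(\operatorname{dist}(x,\Sigma)+3\sqrt d\,\ell\big)^p .$$
Thus $\omega(x,y')\gtrsim1$ for small $\ell$. Since $0\le\zeta\le1$, this proves (24).

Take $y'=T^*(x)$, and note that $\int\omega(x,T^*(x))\,d\mathbb P=\mathcal G(\mathbb Q)$. By (20), (23), (24) and Jensen's inequality,
$$m\lesssim\ell^{\beta-1}\|T^*-\tilde T\|_{L^1}+(m^2\ell^{p-2d})^{1/p}.$$
Choose $\ell$ within a factor $2$ of $\Lambda m^{(2-p)/(2d-p)}$. Then $m/\ell^d\to0$ because $d\ge2$. The last term is $\asymp\Lambda^{(p-2d)/p}m$, and it can be absorbed when $\Lambda$ is large. Hence
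$$\|T^*-\tilde T\|_{L^1}\gtrsim m\ell^{1-\beta}\asymp m^{\,1-\frac{(\beta-1)(2-p)}{2d-p}}.\tag{25}$$
As $\beta\uparrow d$, the exponent tends to $\frac{2+p(d-2)}{2d-p}=\theta$.

### C.5 End of the proof

In (22) and (25), $\ell^{1-\beta}\to\infty$ as $\lambda\to0$. Since $\|\tilde T-T^\lambda\|_{L^1}\le m$, both lower bounds also hold for $\|T^*-T^\lambda\|_{L^1}$. Given $\theta'>\theta$, fix $\beta$ so close to $d$ that the relevant exponent is less than $\theta'$. Since $m\asymp\lambda$, Theorem 5.1(b) follows. ∎
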